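\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\Om}{\mathbf{\Omega}}
\newcommand{\cT}{\mathcal{T}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Asymptotic independence of marginal and precision-adjusted\\ maximum tests under arbitrary covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse regression effects are commonly tested with the largest marginal score, or with the largest score after multiplication by the precision matrix. Neither test dominates the other, so we study their joint null law. Each score vector is an invertible linear function of the other, yet their maxima are usually almost independent. For Gaussian scores with \emph{any} nonsingular covariance, we prove that the joint distribution function differs from the product of its margins by at most $C/\{m(\omega_{\min}-1)^{1/2}\}$. Here $C$ is universal, $m$ is the larger expected maximum and $\omega_{\min}$ is the smallest variance inflation factor. Equicorrelated designs attain this order. We also give a necessary and sufficient condition for asymptotic independence along an arbitrary sequence of covariance matrices, and show that it governs the two Wilcoxon-score maximum tests of \citet{XuZhou2021}. Under weak dependence, the joint law is asymptotically a max-mixture of H\"usler--Reiss laws. This yields a combined test whose size is asymptotically exact whether or not independence holds.

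{\it Keywords}: Asymptotic independence; Gaussian maxima; High dimensional data; Precision matrix; Variance inflation factor; Wilcoxon score test.
\end{abstract}

\section{Introduction}\label{sec:intro}

In association studies and other regression problems with many covariates, one first asks whether any covariate affects the response. When only a few are expected to do so, the usual statistic is a maximum over coordinates, and it comes in two forms. The marginal form uses the score vector, whose mean is approximately proportional to $\Sig\bm\beta$. The precision-adjusted form multiplies the scores by $\Om=\Sig^{-1}$, which makes the mean approximately proportional to $\bm\beta$. \citet{HallJin2010} and \citet{CaiLiuXia2014} showed how much this transformation can gain in mean testing. Which form is more powerful depends on the unknown signal.

For heavy-tailed errors, \citet{Feng2013} constructed a sum-type test from Wilcoxon scores, and \citet{XuZhou2021} constructed both forms of the maximum test. Following the max-sum approach of \citet{Feng2024}, \citet{ZhaoYuan2026} studied the asymptotic independence of the rank sum from each rank maximum and obtained two Cauchy combination tests. Each is favored by one of their two simulation designs. An analyst would therefore like to use both maxima. This raises a question about the remaining pair of statistics: how do the two maxima depend on each other?

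The closest work we know is that of \citet{Ghosh2026}. They note that a Gaussian vector and its precision transform have cross-covariance $\mathbf I_p$. They combine the two $p$-values at each coordinate by the Simes rule and then apply a Bonferroni correction. This controls the size in finite samples, but it uses one coordinate at a time and does not describe the joint law of the maxima. General tools for asymptotic independence have a limited reach here. The extremal independence result of \citet{BaiDuker2025} requires a canonical correlation below one, whereas all canonical correlations between our two vectors equal one. Inclusion--exclusion arguments \citep{Feng2024,Shi2026} require control of the binomial moments of the number of exceedances. The normal comparison lemma \citep{LLR1983} suffices under weak dependence, but its bound diverges already for equicorrelated covariates.

We answer the question for every nonsingular covariance matrix. Our main result bounds the dependence between the two Gaussian maxima in terms of the diagonal of $\Om$ and the size of the maxima. The bound has the optimal order. It assumes no sparsity, eigenvalue bound or Gumbel limit, and it allows correlations arbitrarily close to one. We then characterize asymptotic independence: it fails exactly when each maximum has a nonvanishing chance of being attained at a covariate that the other covariates predict poorly. For the rank statistics, the characterization holds in the dimension range of \citet{ZhaoYuan2026}, without their weak-dependence condition. Under that condition we also find the joint law and use it to calibrate a combined test.

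Section~\ref{sec:main} contains the theorems and the test. Section~\ref{sec:ex} works out examples, including one that shows the bound is sharp, and Section~\ref{sec:con} concludes. All proofs are in the Appendix.

\section{Rank-based Max-max Tests}\label{sec:main}

Let $Y_i=\bm X_i^\top\bm\beta+\varepsilon_i$, $i=1,\ldots,n$, where the pairs $(\bm X_i,\varepsilon_i)$ are i.i.d.\ and $\varepsilon_i$ is independent of $\bm X_i\in\R^p$, $p\ge2$. The covariates have mean zero and a positive definite covariance matrix $\Sig=(\sigma_{jk})$ with unit diagonal. We test $H_0:\bm\beta=\bm0$. Write $\Om=\Sig^{-1}=(\omega_{jk})$. The entry $\omega_{jj}=1/(1-R_j^2)\ge1$ is the variance inflation factor of covariate $j$, where $R_j^2$ is its squared multiple correlation with the other covariates.

The Wilcoxon scores and the score vector are
\[
e_i=\sqrt{12}\Big(\frac{\operatorname{rank}(Y_i)}{n+1}-\frac12\Big),\qquad
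\bm\xi=\frac{c_n}{\sqrt n}\sum_{i=1}^ne_i\bm X_i,\qquad c_n=\sqrt{\frac{n+1}{n-1}}.
\]
Let $\hat\sigma_j^2=n^{-1}\sum_i(X_{ij}-\bar X_j)^2$, and let $\hat\Om=(\hat\omega_{jk})$ estimate $\Om$. The statistics of \citet{XuZhou2021} can be written as
\[
T_{RM1}=\max_{j\le p}\xi_j^2/\hat\sigma_j^2,\qquad
T_{RM2}=\max_{j\le p}(\hat\Om^\top\bm\xi)_j^2/\hat\omega_{jj}.
\]

To define their Gaussian counterparts, take $\bm U\sim N(\bm0,\Sig)$ and put
\[
\rho_j=\omega_{jj}^{-1/2},\qquad V_j=\rho_j(\Om\bm U)_j,\qquad M=\max_j|U_j|,\qquad N=\max_j|V_j|.
\]
Let $I$ and $J$ be the almost surely unique indices at which $M$ and $N$ are attained. We measure dependence by
\[
\Delta(u,v)=P(M\le u,N\le v)-P(M\le u)P(N\le v),\qquad \Delta(\Sig)=\sup_{u,v>0}|\Delta(u,v)|.
\]
Finally, let
\[
m=\max(\E M,\E N),\qquad S_\kappa=\{j:\ m^2(\omega_{jj}-1)<\kappa^2\},
\]
and let $\omega_{\min}$ and $\omega_{\rm med}$ be the smallest and the $\lceil p/2\rceil$th smallest of the $\omega_{jj}$. Note that $\sqrt{2/\pi}\le m\le\sqrt{2\log(2p)}$.

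The first two theorems need no further assumptions. For the rank statistics we use the following conditions, with constants that do not depend on $n$.
\begin{itemize}
\item[(C1)] $\bm X_i=\Sig^{1/2}\bm Z_i$, where the entries of $\bm Z_i$ are i.i.d.\ with mean zero, variance one and bounded sub-Gaussian norm.
\item[(C2)] The distribution of $\varepsilon_i$ is continuous.
\item[(C3)] $\|\hat\Om-\Om\|_{L_1}=o_p(1/\log p)$, where $\|\cdot\|_{L_1}$ is the largest absolute column sum.
\item[(C4)] For some $c_0<1$ and $c_1<\infty$, both correlation matrices $(r_{jk})=(\sigma_{jk})$ and $(r_{jk})=(\rho_j\rho_k\omega_{jk})$ satisfy $\max_{j\ne k}|r_{jk}|\le c_0$ and $\max_j\sum_kr_{jk}^2\le c_1$.
\end{itemize}
All four follow from the hypotheses of Theorem~2 of \citet{ZhaoYuan2026}. Condition (C2) requires no moments of the errors, and (C3) is automatic when $\Sig$ is known. The weak-dependence condition (C4) is used only in Theorem~\ref{th4}.

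\begin{theorem}\label{th1}
There are universal constants $C,C'$ such that, for every $p\ge2$, every positive definite correlation matrix $\Sig$ and every $\kappa>0$,
\begin{equation}\label{eq:main}
\Delta(\Sig)\le\frac C\kappa+C\big\{P(I\in S_\kappa)P(J\in S_\kappa)\big\}^{1/2}.
\end{equation}
In particular, if $\omega_{\min}>1$, then
\begin{equation}\label{eq:vif}
\Delta(\Sig)\le\frac{C}{m\sqrt{\omega_{\min}-1}}
\le C'\Big\{\frac{\omega_{\rm med}}{(\omega_{\min}-1)\log p}\Big\}^{1/2}.
\end{equation}
\end{theorem}

For instance, if all $R_j^2$ stay in a compact subinterval of $(0,1)$, then $\Delta(\Sig)=O\{(\log p)^{-1/2}\}$ whatever the rest of $\Sig$ may be. The next theorem shows that the second term of \eqref{eq:main} accounts exactly for the failure of independence.

\begin{theorem}\label{th2}
Along any sequence of positive definite correlation matrices, $\Delta(\Sig)\to0$ if and only if
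\begin{equation}\label{eq:iff}
P(I\in S_\kappa)\,P(J\in S_\kappa)\to0\qquad\text{for every fixed }\kappa>0.
\end{equation}
\end{theorem}

Condition \eqref{eq:iff} involves only the separate laws of $\bm U$ and $\bm V$. It also decides the question for the rank statistics.

\begin{theorem}\label{th3}
Suppose that (C1)--(C3) hold and $\log p=o(n^{1/5})$. Then, under $H_0$,
\[
\sup_{u,v>0}\big|P(T_{RM1}\le u^2,\,T_{RM2}\le v^2)-P(M\le u,N\le v)\big|\to0.
\]
Hence the joint distribution function of $(T_{RM1},T_{RM2})$ differs uniformly by $o(1)$ from the product of its margins if and only if \eqref{eq:iff} holds.
\end{theorem}

Under \eqref{eq:iff}, $p$-values computed from uniformly consistent estimates of the two null distribution functions converge to independent uniform variables. Fisher's rule, Tippett's minimum-$p$ rule and the Cauchy rule of \citet{LiuXie2020} then all have asymptotically exact size.

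Under (C4) we can also describe the dependent cases. Put
\[
d_p=2\log p-\log\log p,\qquad F(x)=\exp(-\pi^{-1/2}e^{-x/2}),\qquad \lambda_j=\sqrt{(1-\rho_j)\log p},
\]
and define
\[
\ell_\lambda(x,y)=\frac1{\sqrt\pi}\Big\{e^{-x/2}\Phi\Big(\lambda+\frac{y-x}{4\lambda}\Big)+e^{-y/2}\Phi\Big(\lambda+\frac{x-y}{4\lambda}\Big)\Big\},
\]
extended by continuity to $\lambda\in[0,\infty]$. The function $\exp(-\ell_\lambda)$ is the distribution function of \citet{HR1989}, with margins $F$.

\begin{theorem}\label{th4}
Suppose that (C1)--(C4) hold, $p\to\infty$ and $\log p=o(n^{1/5})$. Then, under $H_0$ and for all $x,y\in\R$,
\begin{equation}\label{eq:hr}
P(T_{RM1}-d_p\le x,\ T_{RM2}-d_p\le y)-\exp\Big\{-\frac1p\sum_{j=1}^p\ell_{\lambda_j}(x,y)\Big\}\to0.
\end{equation}
The two statistics are asymptotically independent if and only if $\#\{j:R_j^2\log p\le B\}=o(p)$ for every fixed $B$. In all cases,
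\[
p_{RMM}=1-F\{\max(T_{RM1},T_{RM2})-d_p\}^{\hat\theta},\qquad
\hat\theta=\frac2p\sum_{j=1}^p\Phi\Big(\sqrt{(1-\hat\omega_{jj}^{-1/2})_+\log p}\Big),
\]
converges in distribution to the uniform law on $(0,1)$.
\end{theorem}

Max-mixtures of the form \eqref{eq:hr} were found by \citet{EKS2015} for independent Gaussian pairs, and the proof is a reduction to that case.

The max-max test rejects $H_0$ when $p_{RMM}<\alpha$. The number $\hat\theta\in[1,2]$ is the effective number of tests. It is close to $1$ for uncorrelated covariates and close to $2$ under asymptotic independence. Since $\hat\theta\le2$, the test rejects whenever either Gumbel-calibrated maximum test rejects at level $\alpha/2$. It is therefore consistent whenever one of them is.

\section{Examples}\label{sec:ex}

\paragraph{Autoregressive covariates.}
Let $\sigma_{jk}=r^{|j-k|}$ with $0<r<1$. Then $\omega_{11}=\omega_{pp}=1/(1-r^2)$, and the other diagonal entries equal $(1+r^2)/(1-r^2)$. By \eqref{eq:vif},
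\[
\Delta(\Sig)\le C/(r\sqrt{\log p}).
\]
This covers the designs $r=0.5$ and $r=0.7$ of \citet{ZhaoYuan2026}. It also holds when $r\to1$ arbitrarily fast, in which case (C4) fails. If instead $r^2\log p\to\lambda^2<\infty$, the limit in Theorem~\ref{th4} is $\exp(-\ell_\lambda)$.

\paragraph{Equal variance inflation factors.}
Suppose that $R_j^2=R^2$ for all $j$, as for any circulant $\Sig$, and let $p\to\infty$. Then $\Delta(\Sig)\le C(R^2\log p)^{-1/2}$ by \eqref{eq:vif}. If $R^2\log p$ is bounded along a subsequence, then $S_\kappa$ contains every index for some fixed $\kappa$. So the maxima are asymptotically independent if and only if $R^2\log p\to\infty$.

\paragraph{Equicorrelated covariates.}
This family attains the bound of Theorem~\ref{th1} throughout its range of asymptotic independence.

\begin{proposition}\label{prop}
Let $\Sig=(1-r)\mathbf I_p+r\bm1\bm1^\top$, where $r=r_p\in(0,1)$ and $r\log p\to\infty$. For a universal $c>0$ and all large $p$,
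\[
\Delta(\Sig)\ge\frac{c}{m\sqrt{\omega_{\min}-1}}.
\]
\end{proposition}

The case $r=1/2$ shows why the normal comparison lemma is not enough. There $M^2\sim\log p$, $N^2\sim2\log p$ and $\rho_j\to2^{-1/2}$. At these levels the lemma bounds $\Delta(u,v)$ by $p^{1-3/(2+\sqrt2)+o(1)}$, which diverges.

\paragraph{One isolated covariate.}
Without (C4), condition \eqref{eq:iff} cannot be replaced by a count of indices. Let $q=p-1$ be even, and let $\bm f,\bm g\in\R^q$ be orthonormal with entries $\pm q^{-1/2}$. Take $\Sig=\operatorname{diag}(1,\Sig')$, where $\Sig'$ is the correlation matrix proportional to
\[
\mathbf I_q+(q^2-1)\bm f\bm f^\top+(q^{-2}-1)\bm g\bm g^\top .
\]
All variance inflation factors except the first diverge. However, each of $\Sig'$ and its inverse is dominated by one factor, so $(M,N)$ converges in law to $(|\zeta_0|\vee|\zeta_1|,|\zeta_0|\vee|\zeta_2|)$ with i.i.d.\ standard normal $\zeta_i$. A single covariate keeps the maxima dependent.

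\section{Conclusion}\label{sec:con}

The dependence between the marginal and the precision-adjusted maximum is controlled by how well each covariate is predicted by the others. We have bounded it at the optimal order for every nonsingular covariance matrix and determined exactly when it vanishes. The two Wilcoxon-score maximum tests can therefore be combined with asymptotically exact size, either under \eqref{eq:iff} or under weak dependence. Proposition~\ref{prop} shows that convergence can be as slow as $(\log p)^{-1/2}$. We have not optimized the constants or studied finite-sample accuracy numerically, and we do not treat the joint law of both maxima with the sum-type statistic.

\section{Appendix}

\subsection{Notation and standard results}

The letters $C$ and $c$ denote positive constants, which are universal in the proof of Theorem~\ref{th1}. The variables $\zeta_0,\zeta_1,\ldots$ are i.i.d.\ standard normal. We write $\bar\Phi=1-\Phi$, and $\phi_r$ for the standard bivariate normal density with correlation $r$. We use the Mills bounds $\phi(x)/(x+1)\le\bar\Phi(x)\le\phi(x)/x$ for $x>0$, and the following results.
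\begin{itemize}
\item[(F1)] \emph{Concentration.} Each of $P(M\ge\E M+x)$ and $P(M\le\E M-x)$ is at most $e^{-x^2/2}$ for $x\ge0$. The same holds for $N$.
\item[(F2)] \emph{Gaussian correlation inequality} \citep{Royen2014}. Two symmetric convex sets are nonnegatively correlated under any centered Gaussian law.
\item[(F3)] \emph{Hypercontractivity} \citep{Nelson1973}. If $G,G'$ are jointly Gaussian standard vectors with cross-covariance $t\mathbf I_p$, then $P(G\in A,G'\in B)\le P(G\in A)^{1/(1+t^2)}P(G\in B)^{1/2}$.
\item[(F4)] \emph{Normal comparison} \citep[Theorems 4.2.1 and 11.1.2]{LLR1983}. Let $\bm Y,\bm Y'$ be centered Gaussian with unit variances and correlations $r_{jk},r'_{jk}$, and put $\bar r_{jk}=|r_{jk}|\vee|r'_{jk}|$. For levels $w_j\ge w>0$,
\[
P(Y_j\le w_j\ \forall j)-P(Y'_j\le w_j\ \forall j)\le\frac1{2\pi}\sum_{j<k:\,r_{jk}\ne r'_{jk}}\frac{(r_{jk}-r'_{jk})_+}{(1-\bar r_{jk}^2)^{1/2}}\,e^{-w^2/(1+\bar r_{jk})}.
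\]
For the two-sided events $\{|Y_j|\le w_j\ \forall j\}$, the absolute difference obeys the same bound with $4|r_{jk}-r'_{jk}|$ as numerator.
\item[(F5)] \emph{Anti-concentration} \citep{Nazarov2003}. The largest absolute coordinate of a centered Gaussian vector in $\R^p$ with unit variances has a density bounded by $C\sqrt{\log p}$.
\item[(F6)] \emph{Gaussian approximation} \citep{CCKK2022}. Let $\bm Y_1,\ldots,\bm Y_n\in\R^d$ be independent and centered, with coordinates of uniformly bounded sub-Gaussian norm. Suppose that $n^{-1/2}\sum_i\bm Y_i$ has unit variances. Uniformly over rectangles, its law differs from the Gaussian law with the same covariance by $O[\{\log^5(dn)/n\}^{1/4}]$.
\end{itemize}

Let $a_j$ be the $j$th column of $\Sig^{1/2}$, and let $b_j$ be $\rho_j$ times the $j$th column of $\Sig^{-1/2}$. These are unit vectors with
\[
a_j^\top b_k=\rho_j\mathbf 1\{j=k\},
\]
and we may write $U_j=a_j^\top G$ and $V_j=b_j^\top G$ with $G\sim N(\bm0,\mathbf I_p)$. This description is symmetric in $\bm U$ and $\bm V$. The vectors $a_k$, $k\ne j$, span $b_j^\perp$, so the variance of $U_j$ given the other coordinates of $\bm U$ is $\rho_j^2$. It follows, by successive conditioning in the second case, that
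\begin{equation}\label{eq:basic}
|a_j^\top a_k|\le(1-\rho_j^2)^{1/2}<1\quad(k\ne j),\qquad
P\Big(\max_{j\in S}|U_j|\le w\Big)\le\prod_{j\in S}\{1-2\bar\Phi(w/\rho_j)\}
\end{equation}
for every index set $S$ and $w>0$. The same bounds hold for the $b_j$ and $\bm V$.

\subsection{Proof of Theorem \ref{th1}}

For $0\le t<1$, let $G^t=tG+\sqrt{1-t^2}\,G'$, where $G'$ is an independent copy of $G$. Put $V_j^t=b_j^\top G^t$ and $N^t=\max_j|V_j^t|$. The vector $(\bm U,\bm V^t)$ has a density on $\R^{2p}$. Its only covariances that depend on $t$ are $\Cov(U_j,V_j^t)=t\rho_j$. For $u,v>0$ and an index set $\cT$, define
\begin{align*}
q_j^\pm(t)&=\phi_{t\rho_j}(u,\pm v)\,P(M\le u,\,N^t\le v\mid U_j=u,\,V_j^t=\pm v),\\
D_\cT^\pm(u,v)&=\int_0^1\sum_{j\in\cT}\rho_j\,q_j^\pm(t)\,dt.
\end{align*}
We omit $\cT$ when it contains all indices. The derivative of a Gaussian density in an off-diagonal covariance equals its mixed derivative in the two corresponding coordinates \citep{Plackett1954}. Integrating this identity over the box and over $t$, and using (F2) for the sign, gives
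\begin{equation}\label{eq:plackett}
0\le\Delta(u,v)=2\{D^+(u,v)-D^-(u,v)\}\le2D^+(u,v).
\end{equation}

We bound $D^\pm_\cT$ in two lemmas. They borrow two known devices. Sweeping the faces of a polytope into disjoint regions comes from \citet{Nazarov2003}. Combining interpolation with hypercontractivity comes from the theory of influences and superconcentration \citep{Talagrand1994,KMS2014,Chatterjee2014}.

\begin{lemma}\label{lem1}
Let $\bar u=\max(u,v,1)$ and
\[
\Theta_\cT=\big\{P(I\in\cT,\,M\le u+1/\bar u)\,P(J\in\cT,\,N\le v+1/\bar u)\big\}^{1/2}.
\]
Then
\begin{equation}\label{eq:decay}
\sum_{j\in\cT}q_j^\pm(t)\le C\,\Theta_\cT\,\bar u\,(1-t)^{-1/2}e^{-(1-t)\bar u^2/8},
\qquad D_\cT^\pm(u,v)\le C\,\Theta_\cT\max_{j\in\cT}\rho_j.
\end{equation}
\end{lemma}

\begin{proof}
Put $\mu_j=\phi(u)P(M\le u\mid U_j=u)$ and $\nu_j=\phi(v)P(N\le v\mid V_j=v)$. Take a value of $G$ with $U_j=M=u$ and add $\alpha a_j$, where $0<\alpha\le1/\bar u$. By \eqref{eq:basic}, the new point has $I=j$ and $M=u+\alpha$. Since $\phi(u+\alpha)\ge e^{-3/2}\phi(u)$, we obtain
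\[
\mu_j\le e^{3/2}\bar u\,P(I=j,\,M\le u+1/\bar u).
\]
The same argument applies to $\nu_j$. Hence $(\sum_\cT\mu_j\sum_\cT\nu_j)^{1/2}\le e^{3/2}\bar u\,\Theta_\cT$.

Realize $(G,G^t)$ as $(\sqrt tH+\sqrt{1-t}H_1,\sqrt tH+\sqrt{1-t}H_2)$, with independent standard Gaussian vectors $H,H_1,H_2$. Let $f_j(H)$ be the conditional density of $U_j$ at $u$ given $H$, multiplied by $P(M\le u\mid U_j=u,H)$. Define $g_j(H)$ in the same way from $V_j^t=\pm v$ and $N^t\le v$. Conditional independence gives $q_j^\pm(t)=\E f_jg_j$.

The first factor of $f_j$ depends only on $a_j^\top H$ and has second moment $\phi_t(u,u)$. The second depends only on the projection of $H$ onto $a_j^\perp$, lies in $[0,1]$ and has mean $\mu_j/\phi(u)$. Therefore
\[
\E f_j^2\le\mu_j\,\phi_t(u,u)/\phi(u)\le\mu_j(1-t)^{-1/2}e^{-(1-t)u^2/4},
\]
and similarly for $g_j$. Apply the Cauchy--Schwarz inequality and use $u^2+v^2\ge\bar u^2-1$ to get the first bound. The second follows by integration.
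\end{proof}

Lemma~\ref{lem1} alone gives only a bound of constant order. The next lemma is the main step.

\begin{lemma}\label{lem2}
Let $0<\rho<1$ and $R=\sqrt{1-\rho^2}$. If $\rho_j\le\rho$ for all $j\in\cT$, then for all $u,v>0$,
\[
D_\cT^+(u,v)\le\frac{C\rho}{Rm},\qquad D_\cT^-(u,v)\le\frac{C\rho}{\sqrt{Rm}}.
\]
\end{lemma}

The proof splits the indices into two kinds. For the first kind, some direction changes $V_j$ substantially while changing every $U_k$ very little, and we can sweep along it. For the second kind no such direction exists, and duality forces the corresponding $V_j$ to be nearly uncorrelated with one another.

\begin{proof}
\emph{Step 1: reductions.}
We may assume that $\rho/2<\rho_j\le\rho$ on $\cT$. Indeed, the general case follows by applying this one with $2^{-l}\rho$ in place of $\rho$ and summing over $l\ge0$. By symmetry we may also assume $u\ge v$.

If $u<m/2$, then (F1) gives $\Theta_\cT^2\le\exp\{-(m/2-1)_+^2/2\}$, and Lemma~\ref{lem1} proves both claims. So let $u\ge m/2$ and put $L=Ru$. It suffices to show that
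\begin{equation}\label{eq:goal}
D_\cT^+\le C\rho/L,\qquad D_\cT^-\le C\rho/\sqrt L.
\end{equation}
Lemma~\ref{lem1} gives this for $L<1000$. From now on $u\ge L\ge1000$, and so $\bar u=u$. Define
\[
\delta=R/20,\qquad \mathcal K=\Big\{d\in\R^p:\ \|d\|\le1,\ \max_{k\le p}|a_k^\top d|\le\rho/u\Big\},\qquad h_k=\max_{d\in\mathcal K}b_k^\top d .
\]
The set $\mathcal K$ is symmetric, so $|b_k^\top d|\le h_k$ for all $d\in\mathcal K$ and $k\le p$. Let $\cT_1=\{j\in\cT:h_j\ge\delta\}$ and $\cT_2=\cT\setminus\cT_1$.

\medskip\noindent\emph{Step 2: the contribution of $\cT_1$.}
Fix $t\in[1/2,1)$, an index $j\in\cT_1$, and $d\in\mathcal K$ with $b_j^\top d=h_j$. We use $(\bm U,\bm V^t)$ as linear coordinates for the value $(g,g')$ of $(G,G^t)$. Let
\[
\mathcal E^\pm=\{U_j=u,\ V_j^t=\pm v,\ M\le u,\ N^t\le v\}.
\]
Let $\Pi^\pm$ be the measure on $\mathcal E^\pm$ given by the density of $(\bm U,\bm V^t)$ times Lebesgue measure in the other $2p-2$ coordinates. Its total mass is $q_j^\pm(t)$.

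For $\epsilon\in\{-1,1\}$ and $(\alpha,\gamma)\in(0,1/u]\times(0,1]$, move each point of $\mathcal E^\pm$ by
\begin{equation}\label{eq:shift}
(g,g')\mapsto(g+x+ty,\ g'+tx+y),\qquad x=\alpha a_j+\epsilon\gamma d,\qquad y=8\gamma b_j/u.
\end{equation}
Since $8t\rho_j\ge2\rho$, the new coordinates satisfy, for $k\ne j$,
\begin{align*}
U_j&=u+\alpha+\gamma(\epsilon a_j^\top d+8t\rho_j/u)\ge u+\alpha+\gamma\rho/u,
&|U_k|&\le u+\alpha|a_j^\top a_k|+\gamma\rho/u,\\
V_j^t&=\pm v+\alpha t\rho_j+\gamma(\epsilon th_j+8/u),
&|V_k^t|&\le v+\gamma(th_k+8/u).
\end{align*}
Thus the new value of $G$ always lies in
\[
A_j=\Big\{g:\ a_j^\top g>u,\ \ a_j^\top g>\max_{k\ne j}|a_k^\top g|\Big\}.
\]
If we start from $\mathcal E^+$ and take $\epsilon=1$, the new value of $G^t$ also lies in
\[
B_j=\Big\{g':\ \frac{|b_j^\top g'|-v}{th_j+8/u}>\max_{k\ne j}\frac{|b_k^\top g'|-v}{th_k+8/u}\Big\},
\]
because the left side exceeds $\gamma$ and the right side does not. The sets $A_j$ are pairwise disjoint, and so are the sets $B_j$.

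We next bound from below the probability of the region swept out by \eqref{eq:shift}. The map from $(\alpha,\gamma)$ and the $2p-2$ free coordinates to the new $(\bm U,\bm V^t)$ is affine and block triangular. Its determinant has absolute value
\[
\big|\epsilon th_j+8(1-t^2\rho_j^2)/u-\epsilon t\rho_ja_j^\top d\big|\ge\delta/2-9/u\ge\delta/4,
\]
since $\delta u\ge50$. In particular, the map is injective. The displacement in \eqref{eq:shift} is the covariance matrix of $(G,G^t)$ applied to $(x,y)$. It therefore multiplies the density by
\[
\exp\big\{-x^\top g-y^\top g'-\tfrac12(\|x\|^2+2tx^\top y+\|y\|^2)\big\}\ge e^{-11}e^{-\epsilon\gamma d^\top g}.
\]
Here we used $\alpha u\le1$, $|y^\top g'|\le8$ and $\|x\|+\|y\|\le2$. Put
\[
Y_\epsilon^\pm=\int_0^1\!\int e^{-\epsilon\gamma d^\top g}\,d\Pi^\pm\,d\gamma.
\]
By a change of variables, the swept region has probability at least $e^{-11}\delta Y_\epsilon^\pm/(4u)$. Hence
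\[
Y_\epsilon^\pm\le\frac{Cu}R\,P(G\in A_j),\qquad Y_1^+\le\frac{Cu}R\,P(G\in A_j,\,G^t\in B_j).
\]
Moreover, $q_j^\pm(t)\le(Y_1^\pm Y_{-1}^\pm)^{1/2}$ by the Cauchy--Schwarz inequality.

We have $P(G\in A_j)\le e^{-u^2/2}$ and $1/(1+t^2)\ge1/2+(1-t)/2$. So (F3) and disjointness give
\[
\sum_jP(G\in A_j,G^t\in B_j)\le e^{-(1-t)u^2/4}\sum_j\{P(G\in A_j)P(G\in B_j)\}^{1/2}\le e^{-(1-t)u^2/4}.
\]
Summing over $j$ with the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:T1}
\sum_{j\in\cT_1}q_j^+(t)\le\frac{Cu}R\,e^{-(1-t)u^2/8},\qquad \sum_{j\in\cT_1}q_j^-(t)\le\frac{Cu}R.
\end{equation}
The integral of the first bound over $[1/2,1)$ is at most $C/L$. The geometric mean of the second bound and \eqref{eq:decay} is at most $CuR^{-1/2}(1-t)^{-1/4}e^{-(1-t)u^2/16}$, whose integral is at most $C/\sqrt L$. By \eqref{eq:decay}, the range $t<1/2$ contributes at most $Cue^{-u^2/16}\le C/L$. This proves \eqref{eq:goal} for $\cT_1$.

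\medskip\noindent\emph{Step 3: correlations within $\cT_2$.}
For $j\in\cT_2$, let $\bm c_j=(c_{jk})_k$ minimize the lasso criterion
\[
\tfrac12\Big\|b_j-\sum_{k\le p}c_ka_k\Big\|^2+(\delta\rho/u)\|\bm c\|_1,
\]
and let $z_j=b_j-\sum_kc_{jk}a_k$. The optimality conditions give
\[
\max_k|a_k^\top z_j|\le\delta\rho/u,\qquad s_j^2:=b_j^\top z_j=\|z_j\|^2+(\delta\rho/u)\|\bm c_j\|_1 .
\]
If $s_j\ge\delta$, then $z_j/s_j\in\mathcal K$ and $h_j\ge s_j\ge\delta$, contrary to $j\in\cT_2$. So $s_j<\delta$, which implies $z_j/\delta\in\mathcal K$ and $\|\bm c_j\|_1\le\delta u/\rho$. For $k\in\cT_2$ it follows that
\[
|b_j^\top b_k|=|\rho_kc_{jk}+z_j^\top b_k|\le\rho|c_{jk}|+\delta h_k\le\rho|c_{jk}|+\delta^2 .
\]
Thus the symmetric array $x_{jk}=(|b_j^\top b_k|-\delta^2)_+$ satisfies
\begin{equation}\label{eq:rows}
\sum_{k\in\cT_2\setminus\{j\}}x_{jk}\le\delta u=L/20,\qquad j\in\cT_2.
\end{equation}

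\medskip\noindent\emph{Step 4: the contribution of $\cT_2$.}
Put $w=\max(v,u/2)$ and $k_0=\lceil e^{L^2/40}/\bar\Phi(w)\rceil$. Note that $L/2\le w\le u$. We show that $D_{\cT_2}^\pm\le C\rho e^{-cL^2}$, which completes the proof of \eqref{eq:goal}.

Suppose first that $|\cT_2|\le Lk_0$. With $r=t\rho_j$,
\[
q_j^\pm(t)\le\phi_r(u,\pm v)\le(1-r^2)^{-1/2}\phi(w)\,e^{-(1-r^2)u^2/8}.
\]
For $v\ge u/2$, this follows by conditioning on the second coordinate and using $u\mp rv\ge(1-r^2)u/2$. For $v<u/2$, it follows by conditioning on the first and using $\phi(u)=\phi(w)e^{-3u^2/8}$. Now $1-r^2\ge\max(R^2,1-t)$ and $k_0\phi(w)\le Cue^{L^2/40}$. Therefore
\[
D_{\cT_2}^\pm\le\frac{C\rho Lu}{R}\,e^{L^2/40-L^2/16}\int_0^1e^{-(1-t)u^2/16}\,dt\le C\rho\,e^{-3L^2/80}.
\]

Suppose instead that $|\cT_2|>Lk_0$. Choose indices from $\cT_2$ one at a time, requiring of each new index $k$ that the sum of $x_{jk}$ over the previously chosen $j$ be at most $1/5$. After $i<k_0$ choices, \eqref{eq:rows} shows that at most $i+iL/4<Lk_0$ indices are unavailable. We thus obtain a set $Q$ of $k_0$ indices with
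\[
\sum_{j<k,\ j,k\in Q}x_{jk}\le k_0/5,\qquad |b_j^\top b_k|\le1/5+\delta^2\le1/4\quad(j\ne k\text{ in }Q).
\]
Put $w_1=w+1/u$, and compare $(V_j)_{j\in Q}$ with a vector whose correlations all equal $\delta^2$. By (F4),
\[
P(N\le v+1/u)\le P\Big(\delta\zeta_0+\sqrt{1-\delta^2}\max_{1\le i\le k_0}\zeta_i\le w_1\Big)+k_0e^{-4w^2/5}.
\]
Since $L^2/40\le w^2/10$, the last term is at most $Cwe^{-w^2/5}\le Ce^{-cL^2}$. The first term is at most
\[
P(\zeta_0<-\delta w)+\exp\{-k_0\bar\Phi(w_2)\},\qquad w_2=(w_1+\delta^2w)/\sqrt{1-\delta^2}.
\]
Here $\delta w\ge L/40$. Also $w_2^2\le(1+4\delta^2)w_1^2\le w^2+L^2/100+4$, so the Mills bounds give $k_0\bar\Phi(w_2)\ge ce^{L^2/50}$. Altogether,
\[
\Theta_{\cT_2}^2\le P(N\le v+1/u)\le Ce^{-cL^2},
\]
and Lemma~\ref{lem1} gives the required bound.
\end{proof}

We can now prove the theorem. Apply Lemma~\ref{lem2} to the complement of $S_\kappa$ with $\rho=(1+\kappa^2/m^2)^{-1/2}$. Then $Rm/\rho=\kappa$, so for all $u,v>0$,
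\begin{equation}\label{eq:outside}
D^+_{S_\kappa^c}(u,v)\le C/\kappa,\qquad D^-_{S_\kappa^c}(u,v)\le C/\sqrt\kappa.
\end{equation}
Lemma~\ref{lem1} bounds $D^+_{S_\kappa}$ by $C\{P(I\in S_\kappa)P(J\in S_\kappa)\}^{1/2}$. Together with \eqref{eq:plackett}, this proves \eqref{eq:main}.

The set $S_\kappa$ is empty for $\kappa=m\sqrt{\omega_{\min}-1}$, which gives the first inequality in \eqref{eq:vif}. By \eqref{eq:basic}, $M$ is stochastically larger than $\omega_{\rm med}^{-1/2}\max_{1\le i\le\lceil p/2\rceil}|\zeta_i|$. Hence $m\ge c(\log p/\omega_{\rm med})^{1/2}$, which gives the second. \hfill$\Box$

\subsection{Proof of Theorem \ref{th2}}

Sufficiency follows from \eqref{eq:main} by taking the upper limit and then letting $\kappa\to\infty$.

For necessity, suppose that \eqref{eq:iff} fails. Then there are $\kappa,\eta>0$ such that, along a subsequence and with $S=S_\kappa$, both $P(I\in S)$ and $P(J\in S)$ are at least $2\eta$. Passing to a further subsequence, we may assume that $m$ is bounded or that $m\to\infty$. We show in each case that $\Delta(\Sig)$ stays away from zero.

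\medskip\noindent\emph{Case 1: $m\le m_0$.}
The set $S$ is nonempty and $m^2\ge2/\pi$, so some $j$ has $\rho_j\ge\rho_0=(1+\pi\kappa^2/2)^{-1/2}$. The probability $P(U_j>u,V_j>u)$ increases with $\rho_j$. Using (F1) for the product term, we get
\[
\Delta(u,u)=P(M>u,N>u)-P(M>u)P(N>u)\ge e^{-\{1+o(1)\}u^2/(1+\rho_0)}-e^{-(u-m_0)^2}.
\]
The $o(1)$ term refers to $u\to\infty$ and depends only on $\rho_0$. For a large fixed $u$, the right side is a positive constant.

\medskip\noindent\emph{Case 2: $m\to\infty$.}
All statements below hold far enough along the subsequence. Define $u$ by $2|S|\bar\Phi(u)=1$, and let $M_S,N_S$ be the two maxima restricted to $S$.

We first locate these maxima. The union bound gives $M_S\vee N_S\le u+O_p(1)$. One of $M,N$ is $m+O_p(1)$ by (F1), and it equals its restricted version with probability at least $2\eta$. Hence $u\ge m-O(1)$. Conversely, $\rho_j\ge3/4$ on $S$, so \eqref{eq:basic} gives
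\[
P(M_S\le u/2)\le\exp\{-\bar\Phi(2u/3)/\bar\Phi(u)\}\to0,
\]
and thus $m\ge u/3$. It follows that, for every fixed $\kappa'$,
\begin{equation}\label{eq:near}
\max_{j\in S_{\kappa'}}(1-\rho_j)=O(u^{-2}).
\end{equation}
For fixed $x$ we have $2|S|\bar\Phi(u+x/u)\to e^{-x}$. The union bound, \eqref{eq:basic} and \eqref{eq:near} now show that $u(M_S-u)$ and $u(N_S-u)$ are tight.

We claim that a large fixed $A$ has the following two properties, for all $t\in[1-u^{-2},1)$:
\begin{itemize}
\item[(i)] $P(M\le u+A/u)\ge\eta$ and $P(N^t\le u+A/u)\ge\eta$;
\item[(ii)] with probability at least $1-\eta^2/2$, some $j\in S$ and $\epsilon\in\{-1,1\}$ satisfy $\min(\epsilon U_j,\epsilon V_j^t)\ge u-A/u$.
\end{itemize}
Property (i) follows from tightness and the choice of $\eta$. For (ii), choose $x>0$ with $P(M_S\le u-x/u)\le\eta^2/4$. For $j\in S$ write $V_j^t=rU_j+\sqrt{1-r^2}\,\zeta$, where $\zeta$ is standard normal and independent of $U_j$. By \eqref{eq:near}, $r=t\rho_j\ge1-C_1u^{-2}$ for some constant $C_1$. The probability that some $j\in S$ and $\epsilon$ have $\epsilon U_j>u-x/u$ but $\epsilon V_j^t<u-A/u$ is therefore at most
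\[
\{e^x+o(1)\}\,P\big(\sqrt{2C_1}\,|\zeta|>A-x-C_1\big).
\]
This is below $\eta^2/4$ for a large $A\ge x$, which proves (ii).

By (i) and (F2), $P(M\vee N^t\le u+A/u)\ge\eta^2$. Combining this with (ii) and the symmetry of the Gaussian law gives
\[
\sum_{j\in S}P(E_j)\ge\eta^2/4,\qquad E_j=\{U_j\wedge V_j^t\ge u-A/u,\ \ M\vee N^t\le u+A/u\}.
\]
Translate $(G,G^t)$ by $(3A/u)(a_j,ta_j)$. This raises $U_j$ by $3A/u$ and $V_j^t$ by $3At\rho_j/u$. It leaves the other $V_k^t$ unchanged, and it changes the other $U_k$ by $o(1/u)$ because of \eqref{eq:basic} and \eqref{eq:near}. So it maps $E_j$ into
\[
\{M=U_j\in\mathcal W,\ N^t=V_j^t\in\mathcal W\},\qquad \mathcal W=[u+A/u,\ u+4A/u].
\]
On $E_j$ the translation multiplies the density by at least $e^{-4A}$. The probability of the last event is the integral of $q_j^+(t)$ over all pairs of levels in $\mathcal W^2$. Summing over $j\in S$ and integrating over $t\in[1-u^{-2},1)$, we find
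\[
\iint_{\mathcal W^2}D_S^+(y,z)\,dy\,dz\ge e^{-4A}\eta^2/(8u^2).
\]
Hence some $(y,z)\in\mathcal W^2$ satisfies $D^+(y,z)\ge\eta_1:=e^{-4A}\eta^2/(72A^2)$.

It remains to bound $D^-(y,z)$. By \eqref{eq:outside}, we can fix $\kappa'$ with $D^-_{S_{\kappa'}^c}(y,z)\le\eta_1/2$. Property (i), \eqref{eq:basic} and \eqref{eq:near} give $\eta\le\exp\{-2|S_{\kappa'}|\bar\Phi(1.1u)\}$, so $|S_{\kappa'}|=O(e^{2u^2/3})$. At the levels $(y,z)$,
\[
q_j^-(t)\le\phi_{t\rho_j}(y,-z)\le(1-t^2)^{-1/2}e^{-u^2}\qquad(0\le t<1).
\]
Thus $D^-_{S_{\kappa'}}(y,z)\to0$, and \eqref{eq:plackett} yields $\Delta(y,z)\ge\eta_1-o(1)$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th3}}

Under $H_0$ and (C2), the ranks form a permutation that is independent of the covariates. We have $c_n^2\sum_ie_i^2=n$ and $|c_ne_i|\le\sqrt3$. Consider the vector in $\R^{2p}$ with coordinates
\[
\xi_j=n^{-1/2}\sum_ic_ne_i\,a_j^\top\bm Z_i,\qquad \rho_j(\Om\bm\xi)_j=n^{-1/2}\sum_ic_ne_i\,b_j^\top\bm Z_i .
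\]
Given the ranks, it is a normalized sum of independent centered vectors and has the covariance of $(\bm U,\bm V)$. The $a_j$ and $b_j$ are unit vectors, so (C1) bounds the sub-Gaussian norms of the summands uniformly in $\Sig$. Put $M_n=\max_j|\xi_j|$ and $N_n=\max_j\rho_j|(\Om\bm\xi)_j|$. By (F6),
\begin{equation}\label{eq:clt}
\sup_{u,v}|P(M_n\le u,N_n\le v)-P(M\le u,N\le v)|\to0.
\end{equation}
In particular, $M_n\vee N_n=O_p(\sqrt{\log p})$.

Bernstein's inequality gives $\max_j|\hat\sigma_j^2-1|=O_p(\sqrt{\log p/n})=o_p(1/\log p)$. Since $\omega_{jj}\ge1$, condition (C3) gives $\max_j|\hat\omega_{jj}/\omega_{jj}-1|=o_p(1/\log p)$. It also gives
\[
\|(\hat\Om-\Om)^\top\bm\xi\|_\infty\le\|\hat\Om-\Om\|_{L_1}M_n=o_p\{(\log p)^{-1/2}\}.
\]
Consequently, $T_{RM1}^{1/2}-M_n$ and $T_{RM2}^{1/2}-N_n$ are both $o_p\{(\log p)^{-1/2}\}$. By (F5), errors of this size do not affect \eqref{eq:clt}. This proves the first assertion, and the second follows from Theorem~\ref{th2}. \hfill$\Box$

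\subsection{Proof of Theorem \ref{th4}}

By Theorem~\ref{th3}, it suffices for \eqref{eq:hr} to evaluate $P(M\le u,N\le v)$ at $u^2=d_p+x$ and $v^2=d_p+y$. Put $w=u\wedge v$, so that $e^{-w^2}=O(p^{-2}\log p)$.

Use (F4) to compare $(\bm U,\bm V)$ with $p$ independent pairs having correlations $\rho_1,\ldots,\rho_p$. Only the correlations $r_{jk}$ in (C4) differ. Those with $|r_{jk}|\le1/5$ have total absolute value $O(p^{3/2})$, by the Cauchy--Schwarz inequality, and there are $O(p)$ others. The comparison error is therefore
\[
O\big(p^{3/2-5/3}\log p\big)+O\big(p^{1-2/(1+c_0)}\log p\big)=o(1).
\]
Hence $P(M\le u,N\le v)=\prod_j(1-\pi_j)+o(1)$, where $\pi_j=P(|U_j|>u\text{ or }|V_j|>v)$. As $\rho_j>0$, exceedances with opposite signs have probability $O(p^{-2})$. Thus $\pi_j=2P(U_j>u\text{ or }V_j>v)+O(p^{-2})$.

In our normalization, the theorem of \citet{HR1989} states that $2p\,P(U_j>u\text{ or }V_j>v)\to\ell_\lambda(x,y)$ along any sequence with $\lambda_j\to\lambda\in[0,\infty]$. The interval $[0,\infty]$ is compact and $\ell_\lambda(x,y)$ is continuous on it. So $\max_j|p\pi_j-\ell_{\lambda_j}(x,y)|\to0$, which proves \eqref{eq:hr}.

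At $x=y$, the exponential in \eqref{eq:hr} equals $F(x)^{\theta_p}$, where $\theta_p=2p^{-1}\sum_j\Phi(\lambda_j)$. The same comparison shows that both margins converge to $F$. Asymptotic independence therefore forces $\theta_p\to2$, which means that the empirical law of the $\lambda_j$ escapes to infinity. Conversely, in that case the exponential converges to $F(x)F(y)$. The stated criterion follows because $R_j^2/2\le1-\rho_j\le R_j^2$.

Finally, (C3) gives $\max_j|(1-\hat\omega_{jj}^{-1/2})_+\log p-\lambda_j^2|=o_p(1)$, so $\hat\theta-\theta_p=o_p(1)$. Along any subsequence with $\theta_p\to\theta\in[1,2]$, the statistic $\max(T_{RM1},T_{RM2})-d_p$ has limiting distribution function $F^\theta$. By Slutsky's lemma, $p_{RMM}$ is asymptotically uniform along every such subsequence, and hence along the whole sequence. \hfill$\Box$

\subsection{Proof of Proposition \ref{prop}}

Put $\tilde\zeta_j=\zeta_j-p^{-1}\sum_{k=1}^p\zeta_k$ and $\tau^2=(1-r)/\{r+(1-r)/p\}$, so that $\tau^2=o(\log p)$. Decompose $\bm U$ along $\bm1$ and its orthogonal complement. Up to positive constant factors, which do not affect $\Delta(\Sig)$, the two maxima become
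\[
M'=\max_j|\zeta_0+\tau\tilde\zeta_j|,\qquad N'=\max_j|\tilde\zeta_j+\tau\zeta_0/p| .
\]
Direct calculation gives $\omega_{jj}-1=(1-1/p)(1-\tau^2/p)^2/\tau^2\sim\tau^{-2}$. Define $v$ by $2p\bar\Phi(v)=1$. Then $\E N\sim v$ and hence $m\sim v$. We must therefore show that $\Delta(\Sig)\ge c\tau/v$.

Let $H_\pm=\max_j(\pm\tilde\zeta_j)$. The pair $v(H_+-v,H_--v)$ converges in law to $(\Gamma_+,\Gamma_-)$, whose components are independent with distribution function $\exp(-e^{-x}/2)$. Second moments converge as well \citep{Pickands1968}. Subtracting the sample mean changes neither statement, since $v$ times that mean tends to zero in $L^2$.

The variable $\zeta_0$ is independent of $H_\pm$. By (F5), the events $\{N'\le v\}$ and $\{H_+\vee H_-\le v\}$ thus differ with probability $O(\tau v/p)=o(\tau/v)$. Also,
\begin{align*}
P(M'\le1+\tau v\mid H_+,H_-)&=\big[\Phi\{1-\tau(H_+-v)\}-\Phi\{-1+\tau(H_--v)\}\big]_+\\
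&=2\Phi(1)-1-\tau\phi(1)(H_++H_--2v)+O\big[\tau^2\{(H_+-v)^2+(H_--v)^2\}\big],
\end{align*}
with a universal constant in the remainder. Since $\tau/v\to0$, the indicators of $\{M'\le1+\tau v\}$ and $\{N'\le v\}$ have covariance
\[
\frac\tau v\Big[-\phi(1)\Cov\big(\Gamma_++\Gamma_-,\ \mathbf 1\{\Gamma_+\le0,\,\Gamma_-\le0\}\big)+o(1)\Big].
\]
The constant in brackets is positive, because $\E(\Gamma_\pm\mid\Gamma_\pm\le0)<\E\Gamma_\pm$. \hfill$\Box$

\end{document}
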